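\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\allowdisplaybreaks

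\begin{document}
\title{The Price of Concavification: Sharp Losses from Discrete Trading and Leverage Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concavified solution of a non-concave portfolio problem needs continuous trading and unbounded leverage near the horizon. We determine how much an investor loses without them in the multi-asset Black--Scholes model. For every non-concave utility satisfying growth conditions, the loss has exact order $(\log n)^2/n$ with $n$ equally spaced trading dates, and $(\log K)/K^2$ under a leverage bound $K$. For every concave utility it is smaller by at least a logarithmic factor. We obtain the leading constants for utilities with finitely many simple gaps below the concave envelope. They depend only on these gaps and on the density of the terminal Lagrange multiplier at their slopes. The losses are attained by starting the final gamble early, $2(\log n)^2$ dates before the horizon in the discrete case. Sampling or capping the frictionless feedback portfolio loses polynomially more.
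\end{abstract}

\section{Introduction}

Continuous-time portfolio selection is built around the problem of \citet{M69},
\begin{equation}\label{eq:main}
u:=\sup_{\bpi}\E\left[U(X_T)\mid X_0=x_0\right],
\end{equation}
in which a portfolio $\bpi$ steers the wealth $X$ and a utility $U$ is collected at the horizon $T$.

The utility is not concave when the investor pursues a goal \citep{K93,B99}, is loss averse \citep{BKP04}, or is paid with options \citep{C00,HK18}. The standard remedy is to replace $U$ by its concave envelope $U^{**}$; see \citet{R13} and \citet{BS14}. In the Black--Scholes model, \citet{LSS26} describe the solution through a dynamic Lagrange multiplier, which equals the marginal value of wealth and is proportional to the pricing kernel along the optimal path. Their feedback portfolio contains a Dirac term for each jump of the inverse marginal utility. These terms make the risk exposure grow like $(T-t)^{-1/2}$ while wealth lies in a \emph{gap}, that is, an interval on which $U<U^{**}$. This last-minute gamble is what makes concavification work, and no actual investor can carry it out.

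Frictions are known to break the concavification principle. \citet{DKQW22} show this for portfolio bounds and \citet{QY23} for transaction costs; see also \citet{GK26}. The first two papers characterize the value as a viscosity solution and compute it numerically. For discrete trading, \citet{R01} quantifies the loss of a power investor, \citet{KS20} study convergence for concave utilities, and \citet{PR20} bound the error of numerical schemes in the concave case. For non-concave utilities, \citet{R16} studies the convergence of values along sequences of complete models. \citet{GT01} find the $L^2$ error $n^{-1/4}$ for the discrete delta hedge of a digital option, but an investor is free to change the payoff as well as the hedge. To our knowledge, the rate at which the value of a non-concave problem approaches \eqref{eq:main} has not been determined, either for discrete rebalancing or for large leverage bounds. This rate tells us how much of the concavified value can actually be earned.

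We determine both rates, with three main results.
\begin{enumerate}[(i)]
\item With $n$ trading dates, every non-concave utility loses an amount of exact order $(\log n)^2/n$, while every concave utility loses $O((\log n)/n)$. For finitely many simple gaps, the leading constant is a multiple of the sum of the Dirac terms that these gaps contribute in \citet{LSS26}.
\item Under a leverage bound $K$, the corresponding orders are $(\log K)/K^2$ and $O(K^{-2})$. In the leading constant, each Dirac term is divided by a Dirichlet eigenvalue of its gap.
\item The frictionless feedback portfolio, sampled or capped, loses at least $n^{-1/2-o(1)}$ or $K^{-1-o(1)}$. To do better, the restricted investor must at times take more risk than an unrestricted investor with the same wealth.
\end{enumerate}
No continuity of $U$ is assumed. The lower bounds in (i) and (ii) hold for all strategies, and the upper bounds come from explicit ones.

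The construction uses three known ideas: a monotone claim is a mixture of digital claims; each digital claim solves a goal problem \citep{K93,B99,FL99}, whose optimal stakes also appear in \citet{MZ77}; and fair gambling attains the concave envelope \citep{DS65}. The main new step is to find the exact time needed to empty a gap. In discrete time this is delicate, because positions are unrestricted and only the Gaussian risk of overshooting the gap slows the investor down.

Sections \ref{sec:model} and \ref{sec:prelim} set up the problems and recall the frictionless solution. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:example} discusses examples, and the appendix proves two auxiliary lemmas.

\section{Model Setting and Problem Formulation}\label{sec:model}

Let $\mathbf W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\F_t\}_{0\le t\le T}$. We measure prices in units of the zero-coupon bond maturing at $T$, so that the interest rate is zero. The stocks follow
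\[
\dd S_{i,t}=S_{i,t}\left(\mu_i\,\dd t+\bsig_i^\top\dd\mathbf W_t\right),\qquad i=1,\dots,d,
\]
where the constant matrix $\bsig$ with rows $\bsig_i^\top$ is invertible and $\boldsymbol\mu\neq0$. Put
\[
\bth:=\bsig^{-1}\boldsymbol\mu,\qquad \vartheta:=\|\bth\|_2,\qquad
\xi_t:=e^{-\bth^\top\mathbf W_t-\vartheta^2t/2},\qquad \dd\Q:=\xi_T\,\dd\p .
\]
Then $\widetilde{\mathbf W}_t:=\mathbf W_t+\bth t$ is a $\Q$-Brownian motion. If $\bpi_t$ is the vector of amounts held in the stocks, wealth satisfies $\dd X_t=\bpi_t^\top\bsig\,\dd\widetilde{\mathbf W}_t$. In \eqref{eq:main} we admit the portfolios whose wealth is a $\Q$-martingale.

\begin{assumption}\label{ass}
The utility $U:\R\to\R\cup\{-\infty\}$ is non-decreasing and upper semicontinuous. For some $C,M\ge1$, its conjugate $V(y):=\sup_x\{U(x)-xy\}$ satisfies $|V(y)|\le C(y^M+y^{-M})$ for all $y>0$.
\end{assumption}

We compare \eqref{eq:main} with two restricted problems.

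\medskip\noindent\textbf{Problem (D): discrete trading.} Suppose also that $U(x)\ge-C(1+|x|^M)$ on $\R$. Let $h=T/n$. At each date $t=0,h,\dots,T-h$ the investor chooses $\F_t$-measurable, $\Q$-integrable amounts $\bpi_t$ and holds the shares until $t+h$. The value is denoted by $u_n$.

\medskip\noindent\textbf{Problem (L): bounded leverage.} Suppose instead that $U=-\infty$ on $(-\infty,0)$. Trading is continuous and subject to $\|\bpi_t\|\le KX_t$, where $\|\cdot\|$ is a fixed norm, for example the $\ell^1$ norm. The value is denoted by $u^K$. We put $\bar\sigma:=\max\{\|\bsig^\top\mathbf e\|_2:\|\mathbf e\|\le1\}$.

\medskip
In both problems every admissible wealth process is a $\Q$-martingale.

\begin{remark}
Problem (D) allows a steep penalty below a floor, but not an infinite one. With lognormal returns, a hard floor rules out borrowing and short sales for every $n$; see \citet{KP13}. For a non-concave utility the loss then does not tend to zero, by Theorem \ref{thm:L}(ii).
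\end{remark}

\section{Preliminary Analysis and Methodological Foundations}\label{sec:prelim}

For $y>0$ and $x\in\R$, define
\[
\Gamma(y):=\arg\max_x\{U(x)-xy\},\qquad I(y):=\min\Gamma(y),\qquad U^{**}(x):=\inf_{y>0}\{V(y)+xy\},
\]
and let $\Lambda$ be the right derivative of $U^{**}$. A \emph{gap with slope $a>0$} is a bounded component $(\alpha,\beta)$ of $\R\setminus\Gamma(a)$. It is \emph{simple} if $\Gamma(a)=\{\alpha,\beta\}$, that is, if the supporting line over the gap touches $U$ nowhere else. The next lemma is standard; compare Section 3 of \citet{LSS26}. A proof is given in the appendix.

\begin{lemma}\label{lem:env}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}[{\rm(a)}]
\item $\Gamma(y)$ is non-empty and compact, with maximum $I(y-)$. The function $I$ is non-increasing, right-continuous, and bounded in absolute value by a polynomial in $y$ and $1/y$.
\item If $U^{**}(x)$ is finite, then $x<I(y)$ if and only if $y<\Lambda(x)$.
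\item Outside the gaps, $U=U^{**}$. On a gap $(\alpha,\beta)$ with slope $a$, we have $U^{**}(x)=V(a)+ax$, and $U^{**}(x)-U(x)$ is at most $a(x-\alpha)$ and is bounded away from zero on compact subsets. In particular, $U$ is concave if and only if it has no gap.
\end{enumerate}
\end{lemma}

Let $g(t,y):=\E_\Q[I(y\xi_T/\xi_t)]$, and fix $x_0\in(I(\infty),I(0+))$ throughout. For $t<T$, the function $g(t,\cdot)$ is smooth, has negative derivative, and maps $(0,\infty)$ onto this interval. Its inverse $\lambda(t,\cdot)$ is the dynamic Lagrange multiplier of \citet{LSS26}. With $y_0:=\lambda(0,x_0)$ and $Y_t:=y_0\xi_t$, the optimal wealth in \eqref{eq:main} is $X_t^*=g(t,Y_t)$, and the optimal feedback portfolio is
\begin{equation}\label{eq:feedback}
\bPi(t,x)=-(\bsig^\top)^{-1}\bth\,\lambda(t,x)\,\partial_yg(t,\lambda(t,x)).
\end{equation}
Indeed, $D(x,y):=V(y)+xy-U(x)$ is non-negative and vanishes at $x=I(y)$. Hence $u=\E[V(Y_T)]+x_0y_0$, and every $\Q$-martingale $X$ starting at $x_0$ has the loss
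\begin{equation}\label{eq:loss}
\Loss(X):=u-\E[U(X_T)]=\E[D(X_T,Y_T)].
\end{equation}
Since $V(y)\ge U(x')-x'y$, we also have
\begin{equation}\label{eq:D}
D(x,y)\ge D(x,y')+(x-x')(y-y')\qquad\text{for }x'\in\Gamma(y').
\end{equation}

\section{Main Results}\label{sec:results}

Let $f$ be the lognormal density of the terminal multiplier $Y_T$ under $\p$. We attach three numbers to each gap.

\begin{definition}\label{def:gap}
Let $(\alpha,\beta)$ be a gap with slope $a$. Put $A:=I(a)$ in Problem (D) and $A:=0$ in Problem (L). The \emph{weight} and the \emph{exit rate} of the gap are
\[
w:=(\beta-\alpha)\,a^2f(a),\qquad
\gamma:=\frac18+\frac{\pi^2}{2}\left(\log\frac{\beta-A}{\alpha-A}\right)^{-2},
\]
with $\gamma:=1/8$ if $\alpha=A$. Its \emph{settling time} is
\[
\tau^*:=\frac{T(\log n)^2}{4\gamma n}\quad\text{in (D)},\qquad
\tau^*:=\frac{\log K}{\gamma\bar\sigma^2K^2}\quad\text{in (L)}.
\]
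\end{definition}

We have $-y_0^2\,\partial_yg(0,y_0)=\int y^2f(y)\,(-\dd I(y))$. The weight of a simple gap is the contribution of its jump to this integral. Up to the factor $-y_0^2$, it is the Dirac term of $\partial_yg$ computed in Section 5.2 of \citet{LSS26}.

\begin{theorem}\label{thm:D}
Suppose that Assumption \ref{ass} holds, and consider Problem {\rm(D)} as $n\to\infty$.
\begin{enumerate}[{\rm(i)}]
\item If $U$ is concave, then $u-u_n=O((\log n)/n)$.
\item If $U$ is not concave, then $c(\log n)^2/n\le u-u_n\le C(\log n)^2/n$ for some $c,C>0$ and all large $n$.
\item If $U$ has $m\ge1$ gaps, $m<\infty$, and all are simple, then
\[
u-u_n\sim\vartheta^2T\Big(\sum_{j=1}^mw_j\Big)\frac{(\log n)^2}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:L}
Suppose that Assumption \ref{ass} holds, and consider Problem {\rm(L)} as $K\to\infty$.
\begin{enumerate}[{\rm(i)}]
\item If $U$ is concave, then $u-u^K=O(K^{-2})$.
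\item If $U$ is not concave, then $c(\log K)/K^2\le u-u^K\le C(\log K)/K^2$ for some $c,C>0$ and all large $K$.
\item If $U$ has $m\ge1$ gaps, $m<\infty$, and all are simple, then
\[
u-u^K\sim\frac{\vartheta^2}{2\bar\sigma^2}\Big(\sum_{j=1}^m\frac{w_j}{\gamma_j}\Big)\frac{\log K}{K^2}.
\]
\end{enumerate}
\end{theorem}

Both parts (iii) say that
\begin{equation}\label{eq:law}
\text{loss}\sim\frac{\vartheta^2}{2}\sum_jw_j\tau_j^*.
\end{equation}
A frictionless investor picks a side of the $j$-th gap after seeing whether $Y_T<a_j$. A restricted investor must pick it at time $T-\tau_j^*$, and \eqref{eq:law} is the value of the information given up. In Problem (D), every simple gap has $\gamma=1/8$. Its settling time is therefore $2(\log n)^2$ trading periods, whatever the utility and the market coefficients.

Parts (i) apply to $U^{**}$, which has the same frictionless value as $U$. Hence parts (ii) and (iii) remain true if $u$ is replaced by the value of $U^{**}$ in the restricted market. They thus measure exactly the failure of the concavification principle.

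The last result shows that the frictionless policy cannot be repaired by sampling or capping it.

\begin{theorem}\label{thm:naive}
Suppose that Assumption \ref{ass} holds and that $(\alpha,\beta)$ is a simple gap. Consider admissible strategies, indexed by $n$ or $K$, such that
\[
\|\bsig^\top\bpi_t\|_2\le\|\bsig^\top\bPi(t,X_t)\|_2
\quad\text{at every trading time with }X_t\in(\alpha,\beta).
\]
Then $\Loss(X)\ge n^{-1/2-o(1)}$ in Problem {\rm(D)}, and $\Loss(X)\ge K^{-1-o(1)}$ in Problem {\rm(L)}.
\end{theorem}

\section{Main Proofs}\label{sec:proofs}

\subsection{Technical Discussion}

We treat the two problems together. Put $\delta:=(\log n)^2/n$ in (D) and $\delta:=(\log K)/K^2$ in (L). All statements concern large $n$ or $K$, and the positive constants $c,C$ do not depend on these parameters. A quantity is \emph{negligible} if it is $O(\delta^q)$ for every $q$. Since $\xi_T$ and $1/\xi_T$ have all moments, H\"older's inequality gives, for events $E$ and fixed $q>0$,
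\begin{equation}\label{eq:transfer}
\p(E)\le\delta^{q-o(1)}\iff\Q(E)\le\delta^{q-o(1)}.
\end{equation}
As $D(x,y)\ge U^{**}(x)-U(x)$ on the gaps, each compact subset $J$ of a gap satisfies
\begin{equation}\label{eq:ingap}
\p(X_T\in J)\le C\Loss(X).
\end{equation}

In (D), write the gain over one period as $sR$, where $s:=\sqrt h\,\|\bsig^\top\bpi_t\|_2$ is the \emph{step size}. Conditionally on $\F_t$, we have $\E_\Q[R]=0$. Expanding the exponential in the stock returns gives, under either measure, a standard normal variable $\Nor$ such that
\begin{equation}\label{eq:gauss}
\|R-\Nor\|_{L^q}\le C_q\sqrt h\quad\text{for all }q<\infty,
\end{equation}
uniformly in $\bpi_t\neq0$. In particular, $|R-\Nor|\le n^{-1/3}$ outside an event of negligible probability. We write $\Phi$ for the distribution function of $\Nor$.

The following lemma limits the speed at which wealth can leave an interval.

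\begin{lemma}\label{lem:test}
Let $\varphi$ be smooth on a compact interval $J$, positive in its interior, with simple zeros at its endpoints, and zero outside $J$. Suppose that $\frac12\rho^2\varphi''+b\varphi>0$ on $J$, where $b>0$ and $\rho$ is continuous and positive.
\begin{enumerate}[{\rm(a)}]
\item In {\rm(L)}, suppose that on some time interval $\|\bsig^\top\bpi_t\|_2\le r_t\rho(X_t)$ whenever $X_t\in J$, with $r$ bounded and deterministic. Then $\exp(b\int^tr_v^2\,\dd v)\varphi(X_t)$ is a $\Q$-submartingale on that interval.
\item In {\rm(D)}, there is $r_0>0$ such that $\E_\Q[\varphi(x+sR)]\ge(1-br^2)\varphi(x)$ whenever $x\in J$, $r\le r_0$ and $s\le r\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the It\^o--Tanaka formula, since both kinks of $\varphi$ are convex. For (b), extend $\varphi|_J$ to a function that is negative outside $J$ and has three bounded derivatives. This extension lies below $\varphi$. Taylor's formula and \eqref{eq:gauss} give
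\[
\E_\Q[\varphi(x+sR)]\ge\varphi(x)+s^2\big(\tfrac12\varphi''(x)-Cs-C\sqrt h\big).
\]
For small $s$ and $h$, the strict inequality makes the bracket at least $-b\varphi(x)/\rho(x)^2$.
\end{proof}

Our main test function is the following. For $A'<\alpha'<\beta'$ and small $\zeta>0$, put
\begin{equation}\label{eq:sine}
\varphi(x)=\zeta+\sqrt{x-A'}\,\sin\Big(\omega\log\frac{x-A'}{\alpha'-A'}\Big),\qquad
\omega:=\pi\Big/\log\frac{\beta'-A'}{\alpha'-A'}.
\end{equation}
With $\rho(x)=x-A'$ and $b=\frac18+\frac{\omega^2}2$, we have $\frac12\rho^2\varphi''+b\varphi=b\zeta$. So Lemma \ref{lem:test} applies on an interval $J$ that decreases to $[\alpha',\beta']$ as $\zeta\downarrow0$.

\subsection{Lower Bounds}

Fix a gap $(\alpha,\beta)$ with slope $a$, a number $\eps\in(0,1)$, and admissible wealth processes with $\Loss(X)=O(\delta)$. Let $t_0=T-\tau$ be a trading date with $\tau/\tau^*\to1-\eps$. We first show that wealth rarely changes sides after $t_0$.

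\begin{lemma}\label{lem:cross}
There are $\hat x\in(\alpha,\beta)$ and a neighborhood $O$ of $a$ such that the event
\[
\mathcal C:=\big\{Y_{t_0}\in O,\ \id_{\{X_{t_0}<\hat x\}}\ne\id_{\{X_T<\hat x\}}\big\}
\]
satisfies $\p(\mathcal C)=o(\sqrt\delta)$.
\end{lemma}

\begin{proof}
Take $A'=0$ in (L), and $A'=A-\nu$ with $\nu>0$ in (D). By Definition \ref{def:gap}, the parameters in \eqref{eq:sine} can be chosen so that $J\subset(\alpha,\beta)$ and $(1-\eps)b<\gamma$. Let $\hat x$ be the midpoint of $J':=[\alpha',\beta']$. By \eqref{eq:transfer} and \eqref{eq:ingap},
\begin{equation}\label{eq:m0}
\E_\Q[\varphi(X_T)]\le\delta^{1-o(1)},
\end{equation}
and it suffices to prove $\Q(\mathcal C)\le\delta^{1/2+c}$.

In (L), take $O=(0,\infty)$. On $\mathcal C$, wealth visits $\hat x$ during $[t_0,T]$. Lemma \ref{lem:test}(a) with $r=\bar\sigma K$ and Doob's inequality give
\[
\Q(\mathcal C)\le Ce^{b\bar\sigma^2K^2\tau}\,\E_\Q[\varphi(X_T)]\le K^{(1-\eps)b/\gamma-2+o(1)},
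\]
as required. The rest of the proof concerns (D).

\emph{Step 1: overshooting is rare.} Put $B':=I(a-)+\nu$. Choose $\ell>1$ such that $I\ge A'+\nu/2$ on $(0,\ell^3a]$ and $I\le B'-\nu/2$ on $[a/\ell^3,\infty)$. Let $O:=(a/\ell,\ell a)$ and $E_0:=\{Y_{t_0}\in O\}$. On $E_0$ we have $a/\ell^2\le Y_T\le\ell^2a$, except with negligible probability.

Let $t\in[t_0,T]$ be a grid date and $E:=E_0\cap\{X_t<A'\}$. We apply \eqref{eq:D} with $y'=\ell Y_T$ and use the martingale property of $X$:
\[
\Loss(X)\ge(\ell-1)y_0\,\E_\Q\big[(I(\ell Y_T)-X_t)\id_E\big]\ge(\ell-1)y_0\,\E_\Q\big[(I(\ell Y_T)-A')\id_E\big].
\]
The last expectation is at least $\frac\nu2\Q(E)$, up to a negligible term. The same argument with $y'=Y_T/\ell$ applies above $B'$. Therefore
\begin{equation}\label{eq:over}
\Q\big(E_0,\ X_t\notin[A',B']\big)\le C\delta .
\end{equation}

\emph{Step 2: the gap is nearly empty after $t_0$.} For $0\le k\le\tau/h$, define
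\[
m_k:=\E_\Q[\varphi(X_{T-kh})\id_{E_0}],\qquad \psi_k:=\sqrt{b(k+\log n)},\qquad r_k:=(2\psi_k)^{-1/2}.
\]
Since $(1-\eps)b<\gamma$, we have $\psi_k\le(\frac12-c)\log n$. Call the step at time $t=T-kh$ \emph{large} if $X_t\in J$ and $s>r_k\rho(X_t)$. A large step ends below $A'$ whenever $R<-1/r_k$. By \eqref{eq:gauss}, this has conditional probability at least $e^{-\psi_k}n^{-o(1)}$. By \eqref{eq:over}, the probability that $E_0$ occurs and this step is large is at most $n^{-1+o(1)}e^{\psi_k}$. Lemma \ref{lem:test}(b) covers the other steps from $J$, so
\[
m_{k-1}\ge(1-br_k^2)m_k-n^{-1+o(1)}e^{\psi_k}.
\]
Now $br_k^2=b/(2\psi_k)\le\psi_k-\psi_{k-1}\le1$ and $(br_k^2)^2\le C/k$. Hence
\[
e^{-\psi_k}m_k\le e^{C/k}\big(e^{-\psi_{k-1}}m_{k-1}+n^{-1+o(1)}\big),
\]
uniformly in $k$. There are $O((\log n)^2)$ steps, so \eqref{eq:m0} yields $m_k\le n^{-1+o(1)}e^{\psi_k}$. Since $\varphi\ge\zeta$ on $J'$,
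\begin{equation}\label{eq:empty}
\Q(E_0,\ X_t\in J')\le n^{-1/2-c}\qquad\text{for all grid dates }t\in[t_0,T].
\end{equation}

\emph{Step 3: jumping across the gap is rare.} Consider a step from a point of $[A',B']\setminus J'$. We claim that the probability of jumping over $J'$ is at most $C$ times the probability of landing in $J'\cup(-\infty,A')$, plus a negligible term. If $s>1$, the latter probability is bounded away from zero. If $0<s\le1$, let $sv$ be the distance to $J'$ and let $3l$ be the length of $J'$. Up to negligible terms, the probability of jumping over $J'$ is at most $\Phi(-v-2l)$, and that of landing in $J'$ is at least
\[
\Phi(-v-l)-\Phi(-v-2l)\ge(e^{l^2/2}-1)\,\Phi(-v-2l).
\]
This proves the claim. On $\mathcal C$, wealth is outside $[A',B']$ at some grid date in $[t_0,T]$, or is in $J'$ at such a date, or makes such a jump. Summing \eqref{eq:over} and \eqref{eq:empty} over these dates gives $\Q(\mathcal C)\le n^{-1/2-c}$, with a smaller $c$.
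\end{proof}

\begin{lemma}\label{lem:lower}
If $\Loss(X)=O(\delta)$, then $\Loss(X)\ge\frac{\vartheta^2}{2}\sum_jw_j\tau_j^*-o(\delta)$ for every finite family of gaps with distinct slopes.
\end{lemma}

\begin{proof}
Consider one gap, keep the notation above, and take $\eps<\beta-\alpha$. For $y$ close to $a$,
\begin{equation}\label{eq:side}
D(x,y)\ge(\beta-\alpha-\eps)\big[(a-y)^+\id_{\{x<\hat x\}}+(y-a)^+\id_{\{x\ge\hat x\}}\big].
\end{equation}
Indeed, let $x<\hat x$ and $y<a$. If $x\le\alpha+\eps$, use \eqref{eq:D} with $(x',y')=(\beta,a)$. Otherwise $x$ lies in a fixed compact subset of the gap, where $D\ge c$. The case $x\ge\hat x$ is symmetric.

Fix $L>0$ and let $E_L:=\{|Y_T-a|\le La\vartheta\sqrt\tau\}$. On $\{Y_{t_0}\in O\}\setminus\mathcal C$, the side of $\hat x$ on which $X_T$ lies is that of $X_{t_0}$. On $E_L$, the right side of \eqref{eq:side} is $O(\sqrt\delta)$. So Lemma \ref{lem:cross} gives
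\[
\E[D(X_T,Y_T)\id_{E_L}]\ge(\beta-\alpha-\eps)\,\E\Big[\id_{\{Y_{t_0}\in O\}}\min_\pm\E\big[(Y_T-a)^\pm\id_{E_L}\mid\F_{t_0}\big]\Big]-o(\delta).
\]
Substitute $Y_{t_0}=a+a\vartheta\sqrt\tau z$. By Fatou's lemma, the outer expectation divided by $\tau$ has lower limit at least
\[
a^2\vartheta^2f(a)\int_\R\min_\pm\E\big[(z+\Nor)^\pm\id_{\{|z+\Nor|\le L\}}\big]\,\dd z .
\]
As $L\uparrow\infty$, the integral increases to $\int\E[(\Nor-|z|)^+]\,\dd z=1/2$. The events $E_L$ of distinct slopes are eventually disjoint. We add their contributions to \eqref{eq:loss}, and then let $L\uparrow\infty$ and $\eps\downarrow0$.
\end{proof}

\subsection{Construction of Strategies}\label{sec:construct}

\paragraph{A common grid.}
Put $N:=n$ in (D) and $N:=\lfloor c_0K^2\log K\rfloor$ in (L), and let
\[
h:=T/N,\qquad\kappa:=(C_0\log N)^{-1/2},\qquad\eta:=N^{-2},\qquad\xl:=I(N),\qquad\xu:=I(1/N).
\]
The constants $C_0\ge60$ and $c_0$ are fixed in Lemma \ref{lem:impl}. In both problems, $\delta$ has order $h(\log N)^2$.

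We keep a small cash reserve by running the construction for the capital $x_0-3\eta$. This changes $y_0$, $u$ and the weights by $O(\eta)$. All estimates below are locally uniform in $y_0$, so we keep the same notation for the changed quantities.

Let $\mathbf m:=(\bsig^\top)^{-1}\bth/\vartheta$. Let $\sqrt h\,R_i$ be the gain in period $i$ from the position $\mathbf m$, which is bought and held in (D) and kept constant in (L). Let $\chi$ be the projection onto $[-1/(3\kappa),1/(3\kappa)]$, and define the i.i.d.\ variables
\[
Z_i:=\chi(R_i)-\E_\Q[\chi(R_i)].
\]
The bound \eqref{eq:gauss} holds in both cases, so $\chi(R)\ne R$ has probability $O(N^{-C_0/20})$ under either measure. Hence $\E|R^j-Z^j|=O(N^{-C_0/40})$ for $j\le4$. Expanding the normal or lognormal moments of $R$ gives $|Z|\le1/(2\kappa)$, $\E_\Q[Z]=0$, and
\begin{equation}\label{eq:mom}
\E[Z]=\vartheta\sqrt h+O(h^{3/2})>0,\quad\E[Z^2]=1+O(h),\quad\E[Z^3]=O(\sqrt h),\quad\E[Z^4]=O(1).
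\end{equation}
A \emph{plan} is a process $X_{(i+1)h}=X_{ih}+H_iZ_{i+1}$ with $x_0-4\eta\le X_0\le x_0-2\eta$ and $\F_{ih}$-measurable stakes $H_i\in[0,\xu-\xl]$.

\begin{lemma}\label{lem:impl}
If $C_0$ is large enough, every plan in {\rm(D)} satisfies $u_n\ge\E[U(X_T+\eta)]-C\eta$. If $c_0$ is small enough, every step of a plan with $H_i\le\kappa X_{ih}$ can be replicated exactly in {\rm(L)}.
\end{lemma}

\begin{proof}
In (D), invest $H_i\mathbf m/\sqrt h$ at time $ih$, which yields $X_T'=x_0+\sum_iH_iR_{i+1}$. By Markov's inequality, $X_T'\ge X_T+\eta$ outside an event of probability $O(N^{q-C_0/40})$. The $L^2$ norms of $U(X_T')$ and $U(X_T+\eta)$ are $O(N^q)$. Here $q$ depends only on $M$, so the Cauchy--Schwarz inequality gives the claim for large $C_0$.

In (L), put $X_t:=X_{ih}+H_i\E_\Q[Z_{i+1}\mid\F_t]\ge X_{ih}/2$ during the period. Since $0\le\chi'\le1$, the replicating portfolio satisfies $\|\bpi_t\|\le\|\mathbf m\|H_i/\sqrt h\le2\|\mathbf m\|\kappa h^{-1/2}X_t$. This is at most $KX_t$ for small $c_0$.
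\end{proof}

In (L), adding the reserve $x_0-X_0$ only relaxes the constraint. In both problems it is therefore enough to bound $\E[U(X_T+\eta)]$ from below.

\paragraph{One digital claim.}
For $p\in(0,1)$ and $z=\Phi^{-1}(p)$, put
\[
F_t(p):=\Phi(z+\vartheta\sqrt t),\qquad G(p):=\Phi'(z),\qquad\Psi(p):=\sqrt{p(1-p)}.
\]
By Mills' ratio, $G/\Psi^2$ is comparable to $1+|z|$, and
\begin{equation}\label{eq:mills}
(1+z^2)\,\Phi'(z+v)\le C\Psi(p)^{3/2}\le C\Psi(p)e^{-z^2/8}\qquad\text{for }0\le v\le\vartheta\sqrt T.
\end{equation}
If $p=\Q(Y_T<a)$, then $F_T(p)=\p(Y_T<a)$ and $\partial_tF_t(p)|_{t=T}=\frac{\vartheta^2}2af(a)$. Every $[0,1]$-valued $\Q$-martingale $P$ starting at this $p$ satisfies the Neyman--Pearson identity
\begin{equation}\label{eq:NP}
\E\big[\,|P_t-\id_{\{Y_T<a\}}|\,|Y_T-a|\,\big]=a\big(F_T(p)-\E[P_t]\big).
\end{equation}
Thus $\E[P_T]\le F_T(p)$, and likewise $\E[P_T\mid\F_t]\le F_{T-t}(P_t)$. We will also use
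\begin{equation}\label{eq:Psi}
\frac{\Psi(p+p(1-p)v)}{\Psi(p)}=1+\Big(\frac12-p\Big)v-\frac{v^2}8+O(|v|^3),\qquad|v|\le\frac12,
\end{equation}
which holds uniformly in $p$. Together with \eqref{eq:mom}, it gives
\begin{equation}\label{eq:Psi2}
\E[\Psi(p+rp(1-p)Z)]\le(1+Ch-r^2/10)\,\Psi(p),\qquad0\le r\le\kappa.
\end{equation}

Let $\bar t\in[T/2,T]$ be a grid date. The \emph{digital account} with initial value $p$ and maturity $\bar t$ moves as follows. When $k\ge1$ periods remain until $\bar t$, it goes from $P$ to $P+s_k(P)Z$, where
\[
s_k(P):=\min\big\{G(P)/\sqrt k,\ \kappa P(1-P)\big\}.
\]
It is constant after $\bar t$. The first term is the stake of \citet{K93} and \citet{B99}, and the second keeps the account in $(0,1)$. The account is a $\Q$-martingale and a $\p$-submartingale. The function $s_k$ is concave and lies between $0$ and $\kappa P(1-P)$, so it is $\kappa$-Lipschitz. Hence accounts with the same maturity keep their initial order. The next lemma is proved in the appendix.

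\begin{lemma}\label{lem:digital}
Uniformly in $p$, $\bar t$ and grid dates $t\le\bar t$,
\[
\E[\Psi(P_t)]\le C\Psi(p)\sqrt{\bar t-t+h\log N},\qquad
\E[P_t]\ge F_{\bar t}(p)-C\Psi(p)\,(\bar t-t+h\log N).
\]
\end{lemma}

\paragraph{Layers.}
For each wealth level $x\in(\xl,\xu)$, put $p(x):=\Q(Y_T<\Lambda(x))\in(0,1)$. Gaussian tails and the polynomial growth of $I$ give
\begin{equation}\label{eq:dom}
\Psi(p(x))\le\varpi(x):=Ce^{-c(\log\Lambda(x))^2},\qquad\int_{I(\infty)}^{I(0+)}\Lambda(x)\varpi(x)\,\dd x<\infty.
\end{equation}
Let $P^x$ be $[0,1]$-valued processes with $P_0^x=p(x)$, called \emph{layers}, and put $X_t:=\xl+\int_{\xl}^{\xu}P_t^x\,\dd x$. Since $\Lambda$ is non-increasing,
\[
U^{**}(X_t)\ge U^{**}(\xl)+\int_{\xl}^{\xu}\Lambda(x)P_t^x\,\dd x.
\]
Equality holds if $P_t^x$ is replaced by $\id_{\{Y_T<\Lambda(x)\}}$. By Lemma \ref{lem:env}(b), the wealth is then the projection of $I(Y_T)$ onto $[\xl,\xu]$. This projection changes the price and the expected utility of $I(Y_T)$ by negligible amounts. Hence $X_0\in[x_0-4\eta,x_0-2\eta]$, and
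\begin{equation}\label{eq:layer}
u-\E[U^{**}(X_t)]\le\int_{\xl}^{\xu}\Lambda(x)\big(F_T(p(x))-\E[P_t^x]\big)\,\dd x+C\eta.
\end{equation}
Every layer below has a stake in $[0,\kappa P^x]$, so Lemma \ref{lem:impl} applies to $X$.

\paragraph{The final gamble.}
It remains to pass from $U^{**}$ to $U$. Put $\Theta(x):=\sqrt{(x-\alpha)(\beta-x)}$ on each gap $(\alpha,\beta)$, and $\Theta:=0$ elsewhere.

\begin{lemma}\label{lem:gamble}
Suppose that at the grid date $T-\tau$ the wealth $x$ lies in a gap $(\alpha,\beta)\subset[\xl,\xu]$ with slope $a$. It can be continued, as a plan in {\rm(D)} and admissibly in {\rm(L)}, so that the following holds uniformly in $x$.
\begin{enumerate}[{\rm(a)}]
\item If $\tau\ge C_1\delta$, where $C_1$ does not depend on the gap, then $\E[U(X_T+\eta)]\ge U^{**}(x)-C\eta$.
\item If there are finitely many gaps, all simple, and $\tau/\tau^*\to1+\eps$ with $\eps\in(0,1)$, then
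$\E[U(X_T+\eta)]\ge U^{**}(x)-N^{-1/2-c}\,\Theta(x)-C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $a$, $|\alpha|$ and $|\beta|$ are at most $N^C$.

\emph{Problem (L).} Choose $\mathbf e$ with $\|\mathbf e\|=1$, $\|\bsig^\top\mathbf e\|_2=\bar\sigma$ and $\mathbf e^\top\boldsymbol\mu\ge0$. Hold $KX_t\mathbf e$ until wealth exits the gap, and then stop. Wealth is a bounded submartingale, so Lemma \ref{lem:env}(c) gives
\[
\E[U(X_T)]\ge U^{**}(x)-a\,\E[X_T\id_{\{\text{no exit}\}}].
\]
In the clock $\bar\sigma^2K^2t$, the process $\log X$ is a Brownian motion with drift $b-\frac12$, where $0\le b\le C/K$. It runs for a time $v:=\bar\sigma^2K^2\tau$. By Girsanov's theorem,
\[
\E[X_T\id_{\{\text{no exit}\}}]\le\beta\,(x/\beta)^{1/2-b}\,e^{-(1/2-b)^2v/2}\,q,
\]
where $q$ is the probability that a standard Brownian motion started at $\log x$ stays in $(\log\alpha,\log\beta)$ until time $v$. This bound is at most $\beta e^{-v/9}$, which proves (a).

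For (b), let $l$ be the distance from $\log x$ to the boundary of that interval. The sine series if $\alpha>0$, or the reflection principle if $\alpha=0$, gives $q\le C\min(1,l)e^{-(\gamma-1/8)v}$ for $v\ge1$. Moreover $\sqrt x\min(1,l)\le C\Theta(x)$ and $bv\to0$. If $x/\beta\ge N^{-8}$, then $(x/\beta)^{-b}\le2$, and the bound is at most $C\Theta(x)e^{-\gamma v}=\Theta(x)N^{-(1+\eps)/2+o(1)}$. Otherwise it is at most $C\eta$.

\emph{Problem (D).} Whenever the current wealth $x$ lies in a gap $(\alpha,\beta)$, stake $r(x-\alpha)(\beta-x)/(\beta-\alpha)$, with $r$ specified below. Outside the gaps, stake nothing. At the horizon we use
\begin{equation}\label{eq:reserve}
U(x+\eta)\ge U^{**}(x)-N^C\Theta(x).
\end{equation}
This is clear outside the gaps. Inside a gap, $U(x+\eta)\ge U(\beta)\ge U^{**}(x)$ if $x\ge\beta-\eta$. Otherwise $U^{**}(x)-U(x)\le a(x-\alpha)\le a\sqrt{(\beta-\alpha)/\eta}\,\Theta(x)$.

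For (a), take $r=\kappa$. Wealth stays in the gap, so $\E[U^{**}(X_T)]\ge U^{**}(x)$. By \eqref{eq:Psi2}, $\E[\Theta(X_T)]\le C\Theta(x)e^{-\kappa^2\tau/(10h)}\le C\Theta(x)N^{-cC_1}$. Now use \eqref{eq:reserve} and take $C_1$ large.

For (b), fix $\eps'>0$ with $(1-\eps')\sqrt{1+\eps}>1$. We claim that there is $r_0>0$ such that, for $(2\log N)^{-1/2}\le r\le r_0$, one step from $x$ to $x'$ satisfies
\begin{equation}\label{eq:onestep}
\E[\Theta(x')]\le e^{-(1-\eps')r^2/8}\,\Theta(x),\qquad
\E[U^{**}(x')]\ge U^{**}(x)-Ce^{-(1-\eps')/(2r^2)}\,\Theta(x).
\end{equation}
Let $l$ be the distance from $x$ to the complement of the gaps. Then $|x'-x|\le rl|Z|$ and $l\le\Theta(x)$. Since there are finitely many gaps, $\Theta$ is comparable to the square root of this distance. So $\Theta(x')\le C(1+r|Z|)\Theta(x)$. It follows that the right side of \eqref{eq:Psi}, with $v=rZ$ and a larger remainder constant, bounds $\Theta(x')/\Theta(x)$ for all values of $Z$. With \eqref{eq:mom}, this gives the first inequality. Next, $U^{**}(x')=U^{**}(x)+a(x'-x)$ unless $|Z|>1/r$. In that case the two sides differ by at most $Cl(1+|Z|)^{M+1}$, because the slope of $U^{**}$ grows polynomially. The second inequality follows from $\E[Z]>0$, $|Z|\le|R|+1$ and \eqref{eq:gauss}.

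Put $k_0:=\lceil(\log N)^{3/2}\rceil$. When $k$ periods remain, use $r=r_k$, where
\[
\frac1{2r_k^2}=\psi_k:=\Big(\frac1{4r_0^4}+\frac{(k-k_0)^+}8\Big)^{1/2}.
\]
The gamble lasts $\bar k:=\tau/h\sim2(1+\eps)(\log N)^2$ periods, so $\psi_{\bar k}\sim\frac12\sqrt{1+\eps}\,\log N$. Since $r_k^2/8=1/(16\psi_k)\ge\psi_{k+1}-\psi_k$, the first inequality in \eqref{eq:onestep} gives
\[
\E[\Theta(X_{T-kh})]\le Ce^{-(1-\eps')(\psi_{\bar k}-\psi_k)}\,\Theta(x).
\]
By the second inequality, each period lowers $\E[U^{**}(X)]$ by at most $Ce^{-(1-\eps')\psi_{\bar k}}\Theta(x)$. The total decrease is at most $N^{-1/2-c}\Theta(x)$. The last $k_0$ periods make $\E[\Theta(X_T)]$ negligible, and \eqref{eq:reserve} completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:D} and \ref{thm:L}}

\begin{proof}[Proof of parts {\rm(i)} and {\rm(ii)}]
If $U$ is concave, let every layer be a digital account with maturity $T$. By Lemma \ref{lem:digital}, \eqref{eq:dom} and \eqref{eq:layer}, the loss is $O(h\log N)$. This is $O((\log n)/n)$ in (D) and $O(K^{-2})$ in (L).

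For general $U$, give every layer the maturity $T-\tau$, where $C_1\delta\le\tau\le C_1\delta+h$. By \eqref{eq:mills}, $F_T(p)-F_{T-\tau}(p)\le C\tau\Psi(p)$, so $u-\E[U^{**}(X_{T-\tau})]=O(\delta)$. The points $\xl$ and $\xu$ lie in no gap, so any gap containing $X_{T-\tau}$ is contained in $[\xl,\xu]$. Lemma \ref{lem:gamble}(a) then shows that the loss is $O(\delta)$. If $U$ is not concave, it has a gap. Lemma \ref{lem:lower}, applied to this gap and to $\delta^2$-optimal strategies, shows that the loss is at least $c\delta$.
\end{proof}

\begin{proof}[Proof of part {\rm(iii)}]
Simple gaps have distinct slopes, so Lemma \ref{lem:lower} gives the lower bound in \eqref{eq:law}. For the upper bound, only the layers inside the gaps may stop early. The others must keep trading without pushing wealth back into a gap.

\emph{Step 1: the strategy.} Fix $\eps\in(0,1)$ and grid dates $t_j=T-\tau_j$ with $\tau_j/\tau_j^*\to1+\eps$. Put $t_*:=\min_jt_j$. Let $P^x$ be the digital account with maturity $t_j$ if $x$ is in the $j$-th gap, and with maturity $T$ otherwise. Lemma \ref{lem:digital} and the formula for $\partial_tF_t$ give
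\begin{align}
\int_{\xl}^{\xu}\Lambda(x)\big(F_T(p(x))-\E[P_T^x]\big)\,\dd x&\le\frac{\vartheta^2}2\sum_jw_j\tau_j+o(\delta),\label{eq:target}\\
F_T(p(x))-\E[P_{t_*}^x]&\le C\delta\,\varpi(x).\label{eq:early}
\end{align}

The endpoints of the gaps cut $(\xl,\xu)$ into finitely many open intervals, which we call cells. Follow the layers $P^x$ until $t_*$. For a cell $J=(x_-,x_+)$, define
\[
X_t^J:=x_-+\int_JP_t^x\,\dd x\in J,\qquad
\rho_J:=\min\Big\{1,\ \frac{(X_{t_*}-x_-)^+}{X_{t_*}^J-x_-},\ \frac{(x_+-X_{t_*})^+}{x_+-X_{t_*}^J}\Big\}.
\]
After $t_*$, use for $x\in J$ the layer
\[
\widetilde P_t^x:=(1-\rho_J)P_{t_*}^x+\rho_JP_t^x .
\]
It takes values in $[0,1]$, and its stake is at most $\kappa\widetilde P^x$. We have $\rho_J=0$ unless $X_{t_*}\in J$. In that case $X_t=X_{t_*}+\rho_J(X_t^J-X_{t_*}^J)$, which stays in $J$ by the choice of $\rho_J$. So wealth either ends outside the gaps, or lies in the $j$-th gap from $t_*$ on and is constant after $t_j$.

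\emph{Step 2: the modification costs $o(\delta)$.} For $x\in J$, put
\[
\Delta(x):=\E[P_T^x-\widetilde P_T^x]=\E\big[(1-\rho_J)\,\E[P_T^x-P_{t_*}^x\mid\F_{t_*}]\big].
\]
The inner expectation is non-negative, so $0\le\Delta(x)\le C\delta\varpi(x)$ by \eqref{eq:NP} and \eqref{eq:early}. We show that $\Delta(x)=o(\delta)$ for each fixed $x\in(I(\infty),I(0+))$ that is not an endpoint of a gap. Dominated convergence and \eqref{eq:dom} then give $\int\Lambda\Delta\,\dd x=o(\delta)$. In the rest of this step, constants may depend on $x$.

Write $\Psi_*:=\Psi(P_{t_*}^x)$ and
\[
e:=X_{t_*}-X_{t_*}^J=\int_{x_+}^{\xu}P_{t_*}^{x'}\,\dd x'-\int_{\xl}^{x_-}(1-P_{t_*}^{x'})\,\dd x'.
\]
The layers in $J$ have a common maturity and are therefore ordered. Hence $X_{t_*}^J-x_-\ge(x-x_-)P_{t_*}^x$ and $x_+-X_{t_*}^J\ge(x_+-x)(1-P_{t_*}^x)$, which gives $1-\rho_J\le C|e|/\Psi_*^2$. The conditional Neyman--Pearson bound, \eqref{eq:mills} and Lemma \ref{lem:digital} give
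\[
\E[P_T^x-P_{t_*}^x\mid\F_{t_*}]\le C\sqrt\delta\,\Psi_*^{3/2},\qquad\E[\Psi_*]\le C\sqrt\delta.
\]
Fix $\zeta\in(0,1)$ and split according to whether $\Psi_*\le\zeta$ and whether $|e|\le3\zeta^3$. We obtain
\begin{equation}\label{eq:split}
\Delta(x)\le C\sqrt\zeta\,\delta+C\sqrt\delta\;\p\big(\Psi_*>\zeta,\ |e|>3\zeta^3\big),
\end{equation}
with $C$ independent of $\zeta$. It suffices to show that this probability is $O(\delta)$ for fixed $\zeta$.

Put $\mathcal E(x'):=|P_{t_*}^{x'}-\id_{\{Y_T<\Lambda(x')\}}|\,|Y_T-\Lambda(x')|$. By \eqref{eq:NP}, \eqref{eq:dom} and \eqref{eq:early}, both $\mathcal E(x)$ and $\int\mathcal E(x')\,\dd x'$ have expectation $O(\delta)$. Because the gaps are simple, there is $\nu>0$ such that $|\Lambda(x')-\Lambda(x)|\ge2\nu$ for all layers $x'$ at distance more than $\zeta^3$ from $J$. Suppose that the event in \eqref{eq:split} occurs. If $|Y_T-\Lambda(x)|>\nu$, then $\mathcal E(x)\ge\nu\zeta^2$. If not, the indicator in $\mathcal E(x')$ equals $1$ for the distant layers to the left of $J$ and $0$ for those to the right. Then
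\[
3\zeta^3<|e|\le2\zeta^3+\nu^{-1}\int\mathcal E(x')\,\dd x'.
\]
By Markov's inequality, both alternatives have probability $O(\delta)$. Thus $\Delta(x)=o(\delta)$, and \eqref{eq:layer} and \eqref{eq:target} yield
\begin{equation}\label{eq:cav}
u-\E[U^{**}(X_T)]\le\frac{\vartheta^2}2\sum_jw_j\tau_j+o(\delta).
\end{equation}

\emph{Step 3: the gamble costs $o(\delta)$.} If wealth is in the $j$-th gap at $t_j$, start the gamble of Lemma \ref{lem:gamble}(b) instead of stopping. This adds at most $N^{-1/2-c}\E[\Theta(X_T)]+C\eta$ to \eqref{eq:cav}, where $X$ is still the process of Step 1. For $x$ in a gap $(\alpha,\beta)$ with slope $a$, inequality \eqref{eq:D} gives
\[
V(y)+xy-U^{**}(x)\ge\min(x-\alpha,\beta-x)\,|y-a|\ge c\,\Theta(x)^2|y-a|.
\]
By \eqref{eq:loss} for $U^{**}$ and \eqref{eq:cav}, we get $\E[\Theta(X_T)^2|Y_T-a|\id_{\{\alpha<X_T<\beta\}}]=O(\delta)$. Also, $\p(|Y_T-a|\le\delta)=O(\delta)$ and $\E[|Y_T-a|^{-1}\id_{\{|Y_T-a|>\delta\}}]=O(\log N)$. The Cauchy--Schwarz inequality gives $\E[\Theta(X_T)]=O(\sqrt{\delta\log N})$, so the added loss is $o(\delta)$. Letting $\eps\downarrow0$ proves \eqref{eq:law}.
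\end{proof}

\subsection{Proof of Theorem \ref{thm:naive}}

\begin{proof}
Suppose that $\Loss(X)\le\delta^{1/2+\eps}$ along a sequence, for some $\eps>0$. By \eqref{eq:D} with $y'=\ell Y_T$, we have $\E_\Q[(I(\ell Y_T)-X_T)^+]\to0$ for each $\ell>1$. Since $X_T$ and $I(Y_T)$ have the same price, it follows that $X_T\to X_T^*$ in $L^1(\Q)$. Hence $\E_\Q|X_t-X_t^*|\to0$ uniformly over trading dates.

For $x\in(\alpha,\beta)$, put $z=\Phi^{-1}(\frac{x-\alpha}{\beta-\alpha})$ and $\rho(x):=(\beta-\alpha)\Phi'(z)$. As $t\uparrow T$, the Gaussian convolution $z\mapsto g(t,ae^{-\vartheta z\sqrt{T-t}})$ converges to $\alpha+(\beta-\alpha)\Phi(z)$ locally in $C^1$. So by \eqref{eq:feedback},
\begin{equation}\label{eq:blowup}
\sqrt{T-t}\,\|\bsig^\top\bPi(t,x)\|_2\to\rho(x)\qquad\text{locally uniformly on }(\alpha,\beta).
\end{equation}
Fix $\zeta\in(0,\frac12)$ with $b':=(1+\zeta)(\frac12+2\zeta)<\frac12+\eps$. Let $\varphi(x):=\Phi'(z)(1-\zeta z^2)^+$, with compact support $J\subset(\alpha,\beta)$. On $J$,
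\[
\tfrac12\rho^2\varphi''+(\tfrac12+2\zeta)\varphi=\zeta\,\Phi'(z)\big(1+(1-2\zeta)z^2\big)>0.
\]
By \eqref{eq:blowup}, there is $t_1\in(0,T)$ such that $\|\bsig^\top\bpi_t\|_2^2\le(1+\zeta)\rho(X_t)^2/(T-t)$ whenever $t\ge t_1$ and $X_t\in J$. At the first trading date $t\ge t_1$ we have $\E_\Q[\varphi(X_t)]\ge c$, because $\E_\Q[\varphi(X_{t_1}^*)]>0$. Lemma \ref{lem:test} now gives
\[
\E_\Q[\varphi(X_{T-K^{-2}})]\ge cK^{-2b'}\ \text{ in (L)},\qquad
\E_\Q[\varphi(X_{T-k_0h})]\ge c\prod_{k_0<k\le n}\Big(1-\frac{b'}k\Big)\ge cn^{-b'}\ \text{ in (D)},
\]
where $k_0$ is a large constant.

From a point of $J$ at that time, wealth ends in a fixed, slightly larger compact subset $J''$ of the gap with conditional probability at least $c$. In (L), this follows from Lemma \ref{lem:test}(a) applied to \eqref{eq:sine} with $A'=0$ and $[\alpha',\beta']=J$. In (D), only $k_0$ steps remain, and their sizes are bounded by \eqref{eq:blowup} while wealth stays in $J''$. Hence $\Q(X_T\in J'')\ge\delta^{b'+o(1)}$. This contradicts \eqref{eq:transfer} and \eqref{eq:ingap}.
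\end{proof}

\section{Examples and Economic Insight}\label{sec:example}

Consider the utility of Section 6 of \citet{LSS26}, in its upper semicontinuous form:
\[
U(x)=0\quad\text{on }[0,1),\qquad U(x)=1+\log x\quad\text{on }[1,\infty).
\]
For $x<0$, set $U(x)=-\infty$ in (L) and $U(x)=2x-x^2$ in (D). In both cases the only gap is $(0,1)$. It is simple, with slope $1$ and exit rate $1/8$. Put $d_0:=(\log y_0-\vartheta^2T/2)/(\vartheta\sqrt T)$, where $y_0$ is the multiplier of the respective frictionless problem. Then $w=\Phi'(d_0)/(\vartheta\sqrt T)$, and
\[
u-u_n\sim\vartheta\sqrt T\,\Phi'(d_0)\,\frac{(\log n)^2}n,\qquad
u-u^K\sim\frac{4\vartheta\,\Phi'(d_0)}{\bar\sigma^2\sqrt T}\,\frac{\log K}{K^2}.
\]
For the goal problem, with $U=\id_{[1,\infty)}$ on $[0,\infty)$ and $x_0\in(0,1)$, put $z_0:=\Phi^{-1}(x_0)+\vartheta\sqrt T$. Theorem \ref{thm:L} gives the first correction to the success probability of \citet{K93} and \citet{B99}:
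\[
u^K=\Phi(z_0)-\frac{4\vartheta\,\Phi'(z_0)+o(1)}{\bar\sigma^2\sqrt T}\,\frac{\log K}{K^2}.
\]
These are limits. The neglected terms may be smaller only by logarithmic factors, so the formulas need not be numerically accurate for moderate $n$ or $K$.

The strategies behind them separate investing from gambling. The investor earns the risk premium through the Merton fund, and a settling time before the horizon turns any wealth left in a gap into a nearly fair lottery. Under a leverage bound, this lottery uses the most volatile admissible portfolio, whatever its Sharpe ratio. Access to a more volatile asset therefore lowers the leading loss even if it leaves $\vartheta$, and with it the frictionless value, unchanged. In discrete time, the investor limits the stakes voluntarily, since a large bet may overshoot the gap and end where the concave envelope bends.

Theorem \ref{thm:naive} shows that extra risk-taking is necessary. Together with Theorems \ref{thm:D} and \ref{thm:L}, it implies that for large $n$ or $K$, every strategy with loss of the optimal order must sometimes exceed the frictionless exposure. This agrees with the extreme positions found numerically by \citet{DKQW22}.

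\appendix
\section{Auxiliary Proofs}

\begin{proof}[Proof of Lemma \ref{lem:env}]
(a) We have $U(x)-xy\le V(y')-x(y-y')$. Taking $y'=y/2$ and $y'=2y$ shows that $U(x)-xy\to-\infty$ as $|x|\to\infty$. By upper semicontinuity, $\Gamma(y)$ is non-empty and compact, and $\Gamma$ has a closed graph. Since $\Gamma(y)\subset-\partial V(y)$, taking one-sided limits gives $\min\Gamma=-V'_+$ and $\max\Gamma=-V'_-$. The remaining claims follow from the convexity and growth of $V$.

(b) The maximizers of the concave function $U^{**}(x)-xy$ form the set $-\partial V(y)=[I(y),I(y-)]$. Its right derivative is therefore positive exactly for $x<I(y)$.

(c) On $[I(a),I(a-)]$ we have $U^{**}(x)=V(a)+ax$, and this equals $U(x)$ exactly on $\Gamma(a)$. On a gap, the two bounds follow from $U(x)\ge U(\alpha)$ and from upper semicontinuity. The intervals $[I(a),I(a-)]$ cover $(I(\infty),I(0+))$, and $U\le U^{**}$ everywhere. If $x\ge I(0+)$, then $U^{**}(x)\le U(I(y))+y(x-I(y))\le U(x)+o(1)$ as $y\downarrow0$. If $x=I(\infty)$, then $U^{**}(x)\le U(I(y))\to U(x)$ as $y\uparrow\infty$. If $x<I(\infty)$, then $U^{**}(x)=-\infty$. Finally, a concave $U$ has convex sets $\Gamma(a)$ and hence no gap.
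\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:digital}]
Put $k_1:=\lceil20\kappa^{-2}\rceil=O(\log N)$. Consider a step $p'=p+sZ$ with $s=s_k(p)$ and $k_1<k\le N$, and let $z=\Phi^{-1}(p)$. Since $|p'-p|\le p(1-p)/2$, the positive concave functions $G$ and $\Psi$ stay within a factor $2$ of their values at $p$ between $p$ and $p'$. This controls the Taylor remainders below. Call the step \emph{capped} if $s<G(p)/\sqrt k$. Then $1+|z|\ge c\kappa\sqrt k$, and so
\begin{equation}\label{eq:cap}
e^{-z^2/8}\le Ce^{-c\kappa^2k}.
\end{equation}

\emph{Step 1: the bound on $\Psi$.} We have $G'=-z$, $G''=-1/G$ and $G'''=-z/G^2$. By \eqref{eq:mom} and \eqref{eq:mills},
\[
\E[G(p')]\le G(p)-\frac{s^2}{2G(p)}+C\big(\sqrt{h/k}+k^{-3/2}\big)\Psi(p).
\]
Using \eqref{eq:cap} for capped steps, we obtain in all cases
\[
\E[G(p')]\le\sqrt{1-1/k}\;G(p)+C\eps_k\Psi(p),\qquad
\eps_k:=\sqrt{h/k}+k^{-3/2}+k^{-1}e^{-c\kappa^2k},
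\]
where $\sum_{k_1<k\le N}\eps_k\le C$. Next apply \eqref{eq:Psi2} with $r=s/\Psi(p)^2$. We have $r^2/10\ge2/k$ unless $G(p)/\Psi(p)^2<\sqrt{20}$. In that case $p$ lies in a fixed compact subset of $(0,1)$, where $\Psi\le CG$. Hence
\[
\E[\Psi(p')]\le(1+Ch-2/k)\Psi(p)+CG(p)/k.
\]
Put $A_k:=k^{-1/2}\E[G(P_{\bar t-kh})]$ and $B_k:=k^{-1/2}\E[\Psi(P_{\bar t-kh})]$. For some constant $C_2$, the last two displays give
\[
A_{k-1}\le A_k+C\eps_kB_k,\qquad B_{k-1}\le(1+Ch-1/k)B_k+C_2A_k/k.
\]
So $\max(B_k,C_2A_k)$ grows by a factor of at most $1+Ch+C\eps_k$ when $k$ decreases by one. The product of these factors is bounded, and the initial value is at most $C\sqrt h\,\Psi(P_0)$ because $\bar t\ge T/2$. Therefore
\begin{equation}\label{eq:B}
\E[\Psi(P_{\bar t-kh})]\le C\Psi(P_0)\sqrt{kh},\qquad k\ge k_1.
\end{equation}
By \eqref{eq:Psi2}, the last $k_1$ periods multiply $\E[\Psi(P)]$ by at most a constant. This proves the first claim.

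\emph{Step 2: the bound on the mean.} Let $F:=F_{(k-1)h}$, $v:=\vartheta\sqrt{(k-1)h}$ and $\phi:=\Phi'(z+v)$. Differentiation in $p$ gives
\begin{gather*}
GF'=\phi,\qquad G^2F''=-v\phi,\qquad G^3F'''=-v(z-v)\phi,\\
G^4F''''=-v\big(1+(z-v)(2z-v)\big)\phi.
\end{gather*}
We use \eqref{eq:mom}, \eqref{eq:mills}, $s\le G(p)/\sqrt k$ and $kh\le T$. Taylor's formula in $p$ and in $v$ yields
\begin{align*}
\E[F(p')]-F(p)&=\Big(\vartheta\sqrt h\,\frac sG-\frac v2\,\frac{s^2}{G^2}\Big)\phi+O\big(\sqrt h\,k^{-3/2}\Psi(p)\big),\\
F_{kh}(p)-F(p)&=\frac{\vartheta\sqrt h}{2\sqrt k}\,\phi+O\big(\sqrt h\,k^{-3/2}\Psi(p)\big).
\end{align*}
If $s=G/\sqrt k$, the two leading terms agree up to the stated error. If the step is capped, both are $O(\sqrt{h/k}\,e^{-c\kappa^2k}\Psi(p))$ by \eqref{eq:mills} and \eqref{eq:cap}. Thus
\[
\E[F_{(k-1)h}(p')]\ge F_{kh}(p)-C\sqrt{h/k}\,\big(k^{-1}+e^{-c\kappa^2k}\big)\Psi(p).
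\]
We sum these inequalities and use \eqref{eq:B}. For $k\ge k_1$,
\[
F_{\bar t}(P_0)-\E[F_{kh}(P_{\bar t-kh})]\le Ch\Psi(P_0)\sum_{i=1}^N\big(i^{-1}+e^{-c\kappa^2i}\big)\le C\Psi(P_0)\,h\log N.
\]
By \eqref{eq:mills}, $F_{kh}(p)-p\le C\sqrt{kh}\,\Psi(p)$. Another use of \eqref{eq:B} proves the second claim for $k\ge k_1$. It extends to $k<k_1$ because $P$ is a $\p$-submartingale.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Berkelaar et~al.(2004)]{BKP04} A.~Berkelaar, R.~Kouwenberg and T.~Post. Optimal portfolio choice under loss aversion. \emph{Rev. Econ. Stat.} 86 (2004), 973--987.
\bibitem[Bichuch and Sturm(2014)]{BS14} M.~Bichuch and S.~Sturm. Portfolio optimization under convex incentive schemes. \emph{Finance Stoch.} 18 (2014), 873--915.
\bibitem[Browne(1999)]{B99} S.~Browne. Reaching goals by a deadline: digital options and continuous-time active portfolio management. \emph{Adv. Appl. Probab.} 31 (1999), 551--577.
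\bibitem[Carpenter(2000)]{C00} J.~Carpenter. Does option compensation increase managerial risk appetite? \emph{J. Finance} 55 (2000), 2311--2331.
\bibitem[Dai et~al.(2022)]{DKQW22} M.~Dai, S.~Kou, S.~Qian and X.~Wan. Nonconcave utility maximization with portfolio bounds. \emph{Management Sci.} 68 (2022), 8368--8385.
\bibitem[Dubins and Savage(1965)]{DS65} L.~Dubins and L.~Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem[F\"ollmer and Leukert(1999)]{FL99} H.~F\"ollmer and P.~Leukert. Quantile hedging. \emph{Finance Stoch.} 3 (1999), 251--273.
\bibitem[Gang and Kim(2026)]{GK26} T.~U. Gang and D.~Kim. Portfolio choice under general utility with transaction costs and search frictions. arXiv:2610.00998, 2026.
\bibitem[Gobet and Temam(2001)]{GT01} E.~Gobet and E.~Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance Stoch.} 5 (2001), 357--367.
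\bibitem[Kardaras and Platen(2013)]{KP13} C.~Kardaras and E.~Platen. Multiplicative approximation of wealth processes involving no-short-sales strategies via simple trading. \emph{Math. Finance} 23 (2013), 579--590.
\bibitem[He and Kou(2018)]{HK18} X.~D. He and S.~Kou. Profit sharing in hedge funds. \emph{Math. Finance} 28 (2018), 50--81.
\bibitem[Kreps and Schachermayer(2020)]{KS20} D.~Kreps and W.~Schachermayer. Convergence of optimal expected utility for a sequence of discrete-time markets. \emph{Math. Finance} 30 (2020), 1205--1228.
\bibitem[Kulldorff(1993)]{K93} M.~Kulldorff. Optimal control of favorable games with a time limit. \emph{SIAM J. Control Optim.} 31 (1993), 52--69.
\bibitem[Liu et~al.(2026)]{LSS26} Y.~Liu, A.~Schied and Z.~Shen. Dynamic Lagrange multipliers in a non-concave utility framework. arXiv:2604.14924, 2026.
\bibitem[Mertens and Zamir(1977)]{MZ77} J.-F. Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel J. Math.} 27 (1977), 252--276.
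\bibitem[Merton(1969)]{M69} R.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.} 51 (1969), 247--257.
\bibitem[Picarelli and Reisinger(2020)]{PR20} A.~Picarelli and C.~Reisinger. Duality-based a posteriori error estimates for some approximation schemes for optimal investment problems. arXiv:2001.01110, 2020.
\bibitem[Qian and Yang(2023)]{QY23} S.~Qian and C.~Yang. Non-concave utility maximization with transaction costs. arXiv:2307.02178, 2023.
\bibitem[Reichlin(2013)]{R13} C.~Reichlin. Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Math. Financ. Econ.} 7 (2013), 531--556.
\bibitem[Reichlin(2016)]{R16} C.~Reichlin. Behavioral portfolio selection: asymptotics and stability along a sequence of models. \emph{Math. Finance} 26 (2016), 51--85.
\bibitem[Rogers(2001)]{R01} L.~C.~G. Rogers. The relaxed investor and parameter uncertainty. \emph{Finance Stoch.} 5 (2001), 131--154.
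\end{thebibliography}
\end{document}
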